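# Optimal neural network approximation on sets with low intrinsic dimension without increasing the Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of $s$-Hölder functions on sets of Minkowski dimension $d$ by deep ReLU networks that are required to be as regular as the target. We prove that this requirement does not change the order of the network size. For every $s>0$ and every ratio of width to depth, the accuracy obtained by Nagler and Langer (2026) is attained by a network whose $\ell_\infty$- and $\ell_1$-Lipschitz constants on the whole space are at most those of the target, with no constant factor lost. The same network is monotone in every coordinate in which the target is. For $s<1$, the Hölder constant can be preserved instead. If the covering numbers of the set are controlled at all scales, networks of width $O(N)$, depth $O(L)$ and parameters in $[-1,1]$ achieve this with error $(N^2L^2\log N)^{-s/d}$, which is optimal even without the regularity requirement. The proof evaluates a global Lipschitz envelope with a bounded number of memory accesses. We give applications to compositional models and shape-constrained regression.

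## 1 Introduction

The most efficient ReLU approximations store many digits in each weight and recover them with steep, oscillating maps. Such networks are accurate, but they can be far less regular than the function they approximate. Many applications need the regularity itself. Robustness guarantees depend on the Lipschitz constant, a Wasserstein critic must be $1$-Lipschitz (Arjovsky et al., 2017), and a regression function may be known to be monotone. It is therefore natural to ask whether networks of optimal size can meet such constraints.

Without constraints, the rates for $s$-Hölder functions on $[0,1]^D$ are known. Following Yarotsky (2018), Lu et al. (2021) and Shen et al. (2022), Nagler (2026) obtained the optimal error $(N^2L^2\log N)^{-s/D}$ for width $N$, depth $L$ and bounded parameters. On sets of Minkowski dimension $d$, the exponent depends on $d$ instead of $D$ (Nakada and Imaizumi, 2020). Our starting point is Theorem 3.1 of Nagler and Langer (2026), which gives error $(NL)^{-2s/d}$ on such sets with width $N$ and depth $L+L\sqrt{\log L/\log N}$. These results control function values only. The Lipschitz bounds implied by their parameter magnitudes are exponential in the depth.

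A second line of work controls regularity at the price of larger networks. The extension formula of McShane (1934) can be implemented with one subnetwork per grid point (Beck et al., 2022). Hong and Kratsios (2024) preserve the Lipschitz or Hölder constant exactly, for $s\le1$, using of order $\varepsilon^{-D/s}$ neurons for accuracy $\varepsilon$. Hon and Yang (2022) approximate in $W^{1,\infty}$, which preserves the Lipschitz constant asymptotically. Shi et al. (2026) keep it bounded for $s>D/2+1$ with depth of order $\varepsilon^{-D/s}$. By comparison, the unconstrained constructions need only about $\varepsilon^{-d/(2s)}$ neurons. To our knowledge, exact preservation at this size was not known, even for $s=1$ on a cube of general dimension.

We make the following contributions.

- **Optimal approximation with exact regularity.** Under the hypotheses of Nagler and Langer, and with the same order of width, depth and error, we construct a network that inherits the Lipschitz constant and the monotonicity of the target (Theorem 3.1, Corollary 3.2). This holds for arbitrarily high smoothness, and the size is optimal (Proposition 3.3).
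- **Memorization of data structures.** A network of width $N$ and depth $L$ can hold $N^2L^2\log N$ bits and answer a query that inspects a bounded number of long blocks of them (Proposition 3.4). We show that a suitable Lipschitz envelope can be evaluated in this way.
- **Compositional models and regression.** Compositions of nonexpansive maps are approximated by nonexpansive networks (Theorem 4.1). Least squares over shape-constrained networks attains the rate $n^{-2s/(2s+d)}$ (Theorem 5.1).

## 2 Preliminaries

We normalize the domain of the target to $\Omega=[0,1]^D$ and write $\|\cdot\|$ for the $\ell_\infty$-norm.

**Definition 2.1 (Fully connected networks).** Let $\sigma(z)=\max\{z,0\}$, applied coordinatewise. The class $\mathcal F(N,L,B)$ consists of the maps $A_{L'}\circ\sigma\circ\cdots\circ\sigma\circ A_0$ with $L'\le L$ hidden layers of width at most $N$, where the $A_i$ are affine with coefficients in $[-B,B]$. Following Nagler and Langer, $\widetilde{\mathcal F}(N,L,B)$ stands for $\mathcal F(CN,CL,B^C)$ with a constant $C$.

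**Definition 2.2 (Hölder smooth functions).** For $0<\alpha\le1$, let $[f]_\alpha=\sup_{x\ne y}|f(x)-f(y)|/\|x-y\|^\alpha$. For $s>0$, put $r=\lceil s\rceil-1$. The class $\mathcal H_s$ consists of the $f\in C^r(\Omega)$ whose partial derivatives of order at most $r$ are bounded by $1$ and satisfy $[\partial^\alpha f]_{s-r}\le1$ for $|\alpha|=r$.

**Definition 2.3 (Covering number).** $\mathcal N(\delta,\mathcal M)$ is the least number of closed balls of radius $\delta$ that cover $\mathcal M$. For function classes we use the supremum norm on $\Omega$. The Minkowski dimension of $\mathcal M\subseteq\Omega$ is $\limsup_{\delta\to0}\log\mathcal N(\delta,\mathcal M)/\log(1/\delta)$.

The next notion describes Lipschitz and monotonicity constraints together.

**Definition 2.4 (Directional slope).** For $e\in\mathbb R^D$, let $\operatorname{box}(e)=\{(\lambda_1e_1,\dots,\lambda_De_D):\lambda_i\in[0,1]\}$. The slope $\operatorname{sl}_e(f)$ is the least $b\in[0,\infty]$ such that
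$$f(y)-f(x)\le tb\qquad\text{whenever } t>0 \text{ and } y-x\in\operatorname{box}(te).$$

Write $\operatorname{Lip}_p$ for the Lipschitz constant with respect to the $\ell_p$-norm. Then $\operatorname{Lip}_\infty(f)$ is the largest slope over $e\in\{-1,1\}^D$, and $\operatorname{Lip}_1(f)$ is the largest slope over the signed unit vectors. The function is nondecreasing in $x_i$ exactly if its slope along the negative $i$th unit vector is zero.

**Notations.** Slopes and seminorms of targets are taken over $\Omega$, and those of networks over all of $\mathbb R^D$. We put $\|f\|_{\mathcal M}=\sup_{\mathcal M}|f|$, take logarithms to base $2$, and abbreviate
$$H=N^2L^2\log N .$$
The symbols $\lesssim,\asymp,O(\cdot)$ and the word "bounded" refer to constants that may depend on $D,s,d$, on the integer $\nu$ below, and on the constants in the hypotheses. They do not depend on $N,L,\varepsilon,f$, or otherwise on $\mathcal M$.

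## 3 Approximation with exact regularity on sets with low Minkowski dimension

### 3.1 Main result

**Theorem 3.1.** *Let $s,d>0$, $\nu\in\mathbb N$, $\varepsilon\in(0,1/2]$, $\emptyset\neq\mathcal M\subseteq\Omega$ and $f\in\mathcal H_s$. Suppose the integers $N\ge2$ and $L\ge1$ satisfy*
$$N^2L^2\log N\ \gtrsim\ \varepsilon^{-d/s}+\sum_{j\ge0:\ 2^{-j}\ge\varepsilon^{1/s}}\mathcal N(2^{-j},\mathcal M).\tag{1}$$

*(i) There is $\phi\in\widetilde{\mathcal F}(N,L,1)$ with $\|f-\phi\|_{\mathcal M}\lesssim\varepsilon$ and*
$$\operatorname{sl}_e(\phi)\le\operatorname{sl}_e(f)\qquad\text{for all } e\in\{-\nu,\dots,\nu\}^D .$$
*In particular, $\operatorname{Lip}_\infty(\phi)\le\operatorname{Lip}_\infty(f)$ and $\operatorname{Lip}_1(\phi)\le\operatorname{Lip}_1(f)$, and $\phi$ is nondecreasing or nonincreasing in every coordinate in which $f$ is.*

*(ii) If $s<1$, there is also $\phi\in\widetilde{\mathcal F}(N,L,1)$ with $\|f-\phi\|_{\mathcal M}\lesssim\varepsilon$ and $[\phi]_s\le[f]_s$.*

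Condition (1) covers both approximately and exactly low-dimensional sets.

**Corollary 3.2.**

*(a) If $\mathcal N(\varepsilon^{1/s},\mathcal M)\lesssim\varepsilon^{-d/s}$ and $N^2L^2\asymp\varepsilon^{-d/s}$, the conclusions of Theorem 3.1 hold with $\phi\in\widetilde{\mathcal F}(N,L+L\sqrt{\log L/\log N},1)$.*

*(b) If $\mathcal N(\delta,\mathcal M)\lesssim\delta^{-d}$ for all $\delta\le1$, they hold for all $N\ge2$ and $L\ge1$, with $\phi\in\widetilde{\mathcal F}(N,L,1)$ and*
$$\|f-\phi\|_{\mathcal M}\lesssim(N^2L^2\log N)^{-s/d}.$$

*Proof.* In (a), the right side of (1) is $\lesssim\varepsilon^{-d/s}\log(1/\varepsilon)$, and the stated depth $L'$ satisfies $N^2L'^2\log N\ge N^2L^2\log(NL)$. In (b), the sum in (1) is bounded by a geometric series, and we take $\varepsilon=H^{-s/d}/2$. ∎

Part (a) is the theorem of Nagler and Langer with the regularity conclusions added. For $\mathcal M=\Omega$, part (b) adds them to the rate of Nagler (2026). Table 1 summarizes the comparison.

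| Reference | Set | Width | Depth | Error | Lipschitz or Hölder constant |
|---|---|---|---|---|---|
| Corollary 3.2(b) | Minkowski-$d$ | $N$ | $L$ | $H^{-s/d}$ | preserved |
| Corollary 3.2(a) | approx. Minkowski-$d$ | $N$ | $L'$ | $(NL)^{-2s/d}$ | preserved |
| Nagler and Langer (2026) | approx. Minkowski-$d$ | $N$ | $L'$ | $(NL)^{-2s/d}$ | not controlled |
| Nagler (2026) | cube | $N$ | $L$ | $H^{-s/D}$ | not controlled |
| Hon and Yang (2022) | cube | $N\log N$ | $L\log L$ | $(NL)^{-2(s-1)/D}$ in $W^{1,\infty}$ | preserved asymptotically |
| Shi et al. (2026), $s>D/2+1$ | cube | $1$ | $L$ | $L^{-s/D}$ | bounded |
| Hong and Kratsios (2024), $s\le1$ | cube | $N$ | $1$ | $N^{-s/D}$ | preserved |

*Table 1: Sizes and errors up to constants, with $L'=L+L\sqrt{\log L/\log N}$.*

For the other $\ell_p$-norms, the network in (i) loses an arbitrarily small factor:
$$\operatorname{Lip}_p(\phi)\le(1+D/\nu)\operatorname{Lip}_p(f),\qquad 1\le p\le\infty .\tag{2}$$
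Indeed, given $z\ne0$, put $t=\|z\|/\nu$ and round the coordinates of $z/t$ away from zero to obtain $e$. Then $z\in\operatorname{box}(te)$, $\operatorname{sl}_e(f)\le\|e\|_p\operatorname{Lip}_p(f)$ and $t\|e\|_p\le(1+D/\nu)\|z\|_p$.

As an illustration, take two probability measures on a set as in (b), and consider their Wasserstein-1 distance for the $\ell_\infty$-norm. Restricting the dual formula to the $1$-Lipschitz members of $\widetilde{\mathcal F}(N,L,1)$ gives a lower bound that is within $O(H^{-1/d})$ of this distance.

### 3.2 Optimality

The factor $1$ in Theorem 3.1 cannot be lowered. If $f$ is a suitable coordinate function, any $\phi$ with $\operatorname{Lip}_\infty(\phi)\le1-\eta$ has error at least $\eta\operatorname{diam}(\mathcal M)/2$. A standard entropy argument shows that the rate cannot be improved either.

**Proposition 3.3.** *If $\mathcal N(\delta,\mathcal M)\gtrsim\delta^{-d}$ for all $\delta\le1$, then for all $N\ge2$ and $L\ge1$,*
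$$\sup_{f\in\mathcal H_s}\ \inf_{\phi\in\widetilde{\mathcal F}(N,L,N)}\|f-\phi\|_{\mathcal M}\gtrsim(N^2L^2\log N)^{-s/d}.$$

Thus, on every set with $\mathcal N(\delta,\mathcal M)\asymp\delta^{-d}$, the constrained and unconstrained problems have the same rate. The additional logarithm in Section 3.2 of Nagler and Langer concerns a supremum over all sets of dimension $d$, without a common bound on their covering numbers. It does not conflict with Corollary 3.2(b).

### 3.3 Outline and main tools for the proof of Theorem 3.1

Suppose that $f$ is $1$-Lipschitz. On each cube $Q$ of side about $\varepsilon^{1/s}$ that meets $\mathcal M$, let $p_Q$ be a rounded Taylor polynomial. The McShane envelope
$$u(x)=\min_Q\min_{y\in Q}\{p_Q(y)+\|x-y\|\}$$
is $1$-Lipschitz and within $O(\varepsilon)$ of $f$ on $\mathcal M$, whatever the value of $s$. The difficulty is that the minimizing cube can be far from $x$. There are $\varepsilon^{-d/s}$ candidates, while the number of neurons is only about the square root of this.

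We therefore add a much smaller family of auxiliary cubes, which need not meet $\mathcal M$, and lower their polynomials by a multiple of $\varepsilon$. They are placed so that, for every $x$, all but a few of the original cubes are joined to $x$ by a shortest path through an auxiliary cube. Those cubes cannot attain the minimum. We then treat the auxiliary cubes in the same way. After boundedly many repetitions, the remaining candidates lie in boundedly many blocks of memory.

*Differences to previous proof strategies.* The usual construction retrieves one Taylor polynomial and repairs its values near cell boundaries by taking medians. Even a Lipschitz bound within a fixed factor would not suffice here, because dividing by that factor destroys the accuracy. We need to retrieve and compare polynomially many polynomials at the cost of retrieving one. We formulate this in terms of circuits.

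A *circuit with memory* builds a list of bits, starting from its input, by two operations.

- A *gate* appends $\mathbf 1\{\sum_ja_jz_j\ge a_0\}$, where the $z_j$ are earlier bits, $a_j\in\{-1,0,1\}$ for $j\ge1$, and $a_0\in\mathbb Z$.
- A *read* interprets specified earlier bits as a page number and appends that page of the *memory*. The memory is a fixed bit string divided into pages of equal length. The length and the number of pages are powers of two.

The *size* is the final length of the list. The *depth* is the length of the longest chain of dependent operations.

**Proposition 3.4.** *Let $N\ge2$, $L\ge1$ and $p\lesssim\log H$. Suppose $U:\{0,\dots,2^p-1\}^D\to\{0,\dots,2^p-1\}$ is computed, in binary, by a circuit with $\lesssim H$ bits of memory, size at most $H^{1/10}$, bounded depth and boundedly many reads. Then there is $\Psi\in\widetilde{\mathcal F}(N,L,N)$ such that, for every $a$ in the domain of $U$,*
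$$\Psi(y)=(a,U(a))\qquad\text{whenever }\|y-a\|\le1/4 .$$

The memorization results of Vardi et al. (2022), Nagler and Langer (2026) and Yang and Yang (2026) return one stored label. Proposition 3.4 returns the result of a computation on long blocks. It gives the envelope on a fine grid. A second envelope, which is local, then passes from the grid to all inputs without increasing any slope (Lemma B.3).

Several ingredients are borrowed. Proposition 3.4 uses bit extraction (see Bartlett et al., 2019) and the stack encoding of Siegelmann and Sontag (1995). Coding polynomials by their increments goes back to Kolmogorov and Tikhomirov (1959), and tree codes appear in Cohen et al. (2001). Splitting a grid into residue classes follows Yarotsky (2018). The auxiliary cubes adapt the recursive grids of Alstrup et al. (2000). They play a role similar to Steiner points in transitive-closure spanners (Berman et al., 2014), and related spanners were used for local Lipschitz reconstruction by Jha and Raskhodnikova (2013).

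## 4 Compositional models with low Minkowski dimension

We use the compositional model of Nagler and Langer, with explicit covering bounds. Let $f=g_\ell\circ\cdots\circ g_1$, where $g_i:[0,1]^{D_{i-1}}\to[0,1]^{D_i}$, $D_0=D$ and $D_\ell=1$. Assume that the component $g_{ij}$ depends only on a set $S_{ij}$ of coordinates and lies in a fixed multiple of $\mathcal H_{s_{ij}}$, with $s_{ij}\ge1$. Assume also that the projection of $g_{i-1}\circ\cdots\circ g_1(\mathcal M)$ onto $S_{ij}$ has covering numbers $\lesssim\delta^{-d_{ij}}$ for all $\delta\le1$. Let $\Lambda_i$ be the Lipschitz constant of $g_i$ for the $\ell_\infty$-norms, and put $s^*/d^*=\min_{ij}s_{ij}/d_{ij}$.

**Theorem 4.1.** *For all $N\ge2$ and $L\ge1$ there is $\phi\in\widetilde{\mathcal F}(N\max_iD_i,\ell L,1)$ with*
$$\operatorname{Lip}_\infty(\phi)\le\prod_{i=1}^\ell\Lambda_i,\qquad\|f-\phi\|_{\mathcal M}\lesssim H^{-s^*/d^*}\sum_{i=1}^\ell\prod_{i'>i}\Lambda_{i'} .$$
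*The constants depend only on the set of triples $(|S_{ij}|,s_{ij},d_{ij})$ and on the constants in the assumptions.*

*Proof.* Apply Corollary 3.2(b) to each component and run the resulting networks in parallel. This gives maps $\phi_i$ that are $\Lambda_i$-Lipschitz everywhere and within $CH^{-s^*/d^*}$ of $g_i$ on $g_{i-1}\circ\cdots\circ g_1(\mathcal M)$. The error $\delta_i$ of $\phi_i\circ\cdots\circ\phi_1$ on $\mathcal M$ therefore satisfies $\delta_i\le\Lambda_i\delta_{i-1}+CH^{-s^*/d^*}$, with $\delta_0=0$. ∎

If all $\Lambda_i\le1$, the network is $1$-Lipschitz and the error grows at most linearly in $\ell$.

## 5 Application to nonparametric regression

Let $Y_i=f_0(X_i)+\xi_i$ for $i=1,\dots,n$. The $X_i$ are independent with law $P$ concentrated on $\mathcal M$, and the $\xi_i$ are standard normal, independent of each other and of the covariates. Suppose $f_0\in\mathcal H_s$ is known to satisfy $\operatorname{sl}_e(f_0)\le b_e$ for $e\in\{-\nu,\dots,\nu\}^D$, where $b_e\in[0,\infty]$. Let $\mathcal G_n$ consist of the restrictions to $\Omega$ of networks in $\mathcal F(CN,CL,1)$ that are bounded by $1$ and satisfy these slope constraints there. Here $C$ is a sufficiently large constant.

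**Theorem 5.1.** *Suppose $\mathcal N(\delta,\mathcal M)\lesssim\delta^{-d}$ for all $\delta\le1$, and $N^2L^2\log N\asymp n^{d/(2s+d)}$. Then every least squares estimator $\widehat f$ over $\mathcal G_n$ satisfies*
$$\mathbb E\|\widehat f-f_0\|^2_{L^2(P)}\lesssim n^{-2s/(2s+d)} .$$

*Proof.* The class is compact, so minimizers exist. Truncation to $[-1,1]$ increases no slope. Hence, by Corollary 3.2(b), $\mathcal G_n$ contains a function within $O(H^{-s/d})$ of $f_0$ on $\mathcal M$. Since $\log n\lesssim\log H\lesssim L\log N$, Lemma C.3 gives $\log\mathcal N(1/(3n),\mathcal G_n)\lesssim H$. By Lemma C.4, the risk is $\lesssim H^{-2s/d}+H/n$. ∎

For integer $d$, this is the minimax rate for $s$-smooth functions of $d$ variables (Stone, 1982). The estimator satisfies the constraints for every sample.

## 6 Discussion

Bit extraction requires steep intermediate computations, but the function computed by the network can still be as regular as the target. Our guarantee concerns this function. It does not bound the product of the norms of the weight matrices.

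The proof relies on constraints that involve finitely many directions. For the Euclidean norm we obtain only (2), with size constants that depend on $\nu$. We do not know whether the Euclidean Lipschitz constant can be preserved exactly at the optimal size. Our constants also grow rapidly with $D$, whereas Nagler (2026) obtains polynomial dependence for the unconstrained problem on the cube.

## Appendix A. Proofs of the main results

The following facts and conventions are used in Appendices A and B.

*Elementary networks.* A number $z$ is carried through a layer as $\sigma(z)-\sigma(-z)$. Hence boundedly many networks in $\widetilde{\mathcal F}(N,L,N)$ can be composed, run in parallel, or combined by maxima and minima within this class. Since $\log H\lesssim L\log N$, the class contains the following maps.

- Affine maps with coefficients of size $H^{O(1)}$, by repeated multiplication with $N$.
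- The map $z\mapsto\Theta(2^pz)$ on $[0,1]$, where $\Theta=\operatorname{dist}(\cdot,2\mathbb Z)$ and $p\lesssim\log H$. One layer suffices when $2^p\le N$, and $\Theta(2^p\Theta(z))=\Theta(2^pz)$.
- The coordinatewise projection $\pi$ onto $\Omega$.

If $y-x\in\operatorname{box}(te)$, then $\pi(y)-\pi(x)\in\operatorname{box}(te)$. So composition with $\pi$ increases neither slopes nor Hölder seminorms.

*Parameter magnitude.* It suffices to construct $\phi$ in $\widetilde{\mathcal F}(N,L,N)$. Suppose $\phi$ has depth $L'$ and parameters bounded by $B=N^C$, with $C$ an integer. Divide all weights by $B$ and the bias of $A_i$ by $B^{i+1}$. This gives $\phi/B^{L'+1}$. A layer with $N$ copies each of $\sigma(z)$ and $\sigma(-z)$ multiplies by $N$ using weights $\pm1$. Appending $C(L'+1)$ such layers restores $\phi$.

*Scales.* Put $m=\lfloor s^{-1}\log(1/\varepsilon)\rfloor$ and $\eta_j=2^{-\lceil js\rceil}$. Then $\eta_m\asymp\varepsilon$, and (1) gives $H\gtrsim2^{md}$. We may assume that $m$ exceeds any given constant, since otherwise $\phi=0$ proves the theorem. For a constant $\theta\in(0,1)$ fixed below, put
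$$m_0=\lceil\theta m\rceil,\qquad k=2^{m_0}.$$
A cube of level $j$ is a closed cube $Q$ of the grid $2^{-j}\mathbb Z^D$. Its side is $\ell(Q)=2^{-j}$, and its lower corner is $x_Q$.

*Short numbers and light circuits.* A number is *short* if it is a dyadic rational with $O(m)$ binary digits. A circuit is *light* if it has bounded depth, boundedly many reads, $\lesssim H$ bits of memory, and size $\lesssim k^c$, where $c$ depends only on $D,s,\nu$. Implicit constants may depend on $\theta$, but the exponent $c$ may not. Only finitely many exponents occur, and we fix $\theta$ so that $c\theta<d/10$ for all of them. For large $m$, our light circuits then satisfy the assumptions of Proposition 3.4.

By Lemma C.1, light circuits can add and compare $k^{O(1)}$ short numbers, take their minimum, and evaluate fixed polynomials on them. They can also select entries from lists or hard-wired tables of that length.

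We fill the memory with consecutive *records*, each of length $k^{O(1)}$, and choose a page length of that form that is at least the longest record. A record with a known starting address lies in two consecutive pages, so two reads and a selection fetch it.

*The cost of a displacement.* Let $E=\{-\nu,\dots,\nu\}^D$. Given finite numbers $b_e\ge0$ for $e\in E$, define
$$\gamma(z)=\min\Big\{\sum_{e\in E}a_eb_e:\ a_e\ge0,\ \sum_{e\in E}a_ee=z\Big\}.\tag{3}$$
This function is subadditive. By linear programming duality, $\gamma(z)$ is the maximum of $\langle w,z\rangle$ over the boundedly many vertices of the polytope $\{w:\langle w,e\rangle\le b_e\text{ for all }e\in E\}$.

The minimum in (3) is attained by coefficients supported on a basis $\mathcal B\subseteq E$ of $\mathbb R^D$. We call such a basis *optimal for $z$*. Write $y\preceq_{\mathcal B}x$ if $x-y$ is a nonnegative combination of $\mathcal B$. If $\mathcal B$ is optimal for $x-y$, splitting the coefficients shows that
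$$y\preceq_{\mathcal B}y'\preceq_{\mathcal B}x\quad\Longrightarrow\quad\gamma(x-y')+\gamma(y'-y)\le\gamma(x-y).\tag{4}$$

### A.1 Proof of Theorem 3.1(i)

**Step 1: Slopes.** Extend $f$ to $\mathbb R^D$ as $f\circ\pi$. This does not change its slopes. Let $b_e$ be $\min\{\operatorname{sl}_e(f),2^m\|e\|\}$, rounded down to a multiple of $\eta_m$.

For large $m$, the Hölder condition gives $|f(x)-f(y)|\le2^m\|x-y\|+2^{-ms}$. Hence, for $a\ge0$,
$$f(y+ae)-f(y)\le a(b_e+\eta_m)+2^{-ms}.$$
Apply this along the vectors of a basis that is optimal for $x-y$. Its coefficients are $\lesssim\|x-y\|$, so
$$f(x)-f(y)\le\gamma(x-y)+C\eta_m(1+\|x-y\|).\tag{5}$$

**Step 2: Cubes.** For a cube $Q$ of level $j\ge0$, each coordinate of $\pi$ is either the identity or constant on $Q$. So $f$ obeys its Hölder bounds on $Q$. Write its Taylor polynomial of degree $r$ at $x_Q$ in the variable $2^j(x-x_Q)$, and round the coefficients to $\eta_j\mathbb Z$. The resulting polynomial $p_Q$ satisfies $\|p_Q-f\|_Q\lesssim2^{-js}$.

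Let $\mathcal Q_0$ and $\mathcal R_0$ be the cubes in $\Omega$, of levels $m$ and $m-m_0$ respectively, that have distance zero from $\mathcal M$. Apply Lemma B.2 repeatedly to define $\mathcal R_{i+1}=\mathcal R_i'$. Since $|\mathcal R_0|\le2^{Dm}$ and $|\mathcal R_{i+1}|\le|\mathcal R_i|/k^D$, the family $\mathcal R_i$ is empty for $i>1/\theta$. In particular, all these cubes lie in a ball of bounded radius around the origin. For $i\ge1$, let $\mathcal Q_i$ consist of all cubes of level $m$ contained in a member of $\mathcal R_i$.

**Step 3: The envelope.** Choose a bounded integer multiple $\varepsilon'$ of $\eta_m$ that exceeds $\|p_Q-f\|_Q$ for all cubes of level $m$, and also exceeds the last term of (5) on a ball containing $\Omega$ and all the cubes above. Define
$$u(x)=\min_i\ \min_{Q\in\mathcal Q_i}\ \min_{y\in Q}\ \{p_Q(y)-4i\varepsilon'+\gamma(x-y)\}.\tag{6}$$
Subadditivity gives $u(x)-u(x')\le\gamma(x-x')$.

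For $x\in\mathcal M$, the choice $i=0$, $y=x$ gives $u(x)\le f(x)+\varepsilon'$. By (5), every term in (6) is at least $f(x)-(4i+2)\varepsilon'$. Hence $\|u-f\|_{\mathcal M}\lesssim\varepsilon$.

**Step 4: Locating the minimizer.** Let $(i,Q,y)$ attain the minimum in (6), and let $R\in\mathcal R_i$ contain $Q$. We claim that $R$ belongs to a leaf for $\mathcal R_i$ visited by $x$, in the sense of Lemma B.2.

Suppose not, and let $\mathcal B$ be optimal for $x-y$. The lemma gives a cube $Q'\in\mathcal Q_{i+1}$ and a point $y'\in Q'$ with $y\preceq_{\mathcal B}y'\preceq_{\mathcal B}x$. By (5),
$$p_{Q'}(y')\le f(y')+\varepsilon'\le f(y)+\gamma(y'-y)+2\varepsilon'\le p_Q(y)+\gamma(y'-y)+3\varepsilon'.$$
Together with (4), this shows that the term for $(i+1,Q',y')$ is smaller than the term for $(i,Q,y)$ by at least $\varepsilon'$. This contradiction proves the claim.

**Step 5: Storage.** For $R\in\mathcal R_0$, encode the cubes of $\mathcal Q_0$ in $R$ and their polynomials by Lemma B.1, with $A=0$ and $F=f$. These codes have total length $\lesssim H$, and $m|\mathcal R_0|\lesssim H$.

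For $R\in\mathcal R_i$ with $i\ge1$, list its $k^D$ subcubes and their polynomials explicitly. This takes $\lesssim mk^D|\mathcal R_i|\le m|\mathcal R_0|$ bits for each $i$.

The record of a leaf consists of the codes of its members, preceded by their offsets. It has length $k^{O(1)}$. Each cube lies in boundedly many leaves, so the records occupy $\lesssim H$ bits. The search structures of Lemma B.2 occupy another $\lesssim m\sum_i|\mathcal R_i|\lesssim H$ bits.

**Step 6: Evaluation.** Given $x\in[-1,2]^D$ with short coordinates, a light circuit fetches and decodes all visited leaves. By Step 4, the resulting $k^{O(1)}$ pairs $(i,Q)$ include a minimizer of (6).

For one such pair, the inner minimum is at most $z$ exactly if there exist $y\in Q$ and $a_e\ge0$ with
$$\sum_ea_ee=x-y,\qquad p_Q(y)-4i\varepsilon'+\sum_ea_eb_e\le z .$$
Regard $x$, $z$, $x_Q$, $\ell(Q)$, the $b_e$ and the coefficients of $p_Q-4i\varepsilon'$ as free variables. The form of this statement depends only on $D,s,\nu$. By Lemma C.2, it is decided by the signs of finitely many fixed polynomials in these variables. Thus $u(x)\le z$ is decided exactly for short $z$, without further reads.

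For $p\lesssim m$, the integer $\lceil2^pu(x)\rceil$ lies in a range of length $2^{O(m)}$. Testing $k$ equally spaced values in parallel shortens this range by a factor $k$. Boundedly many rounds therefore determine the integer, and the whole circuit is light.

**Step 7: The network.** Lemma B.3 gives a function $\psi$ with $|\psi-u|\le\varepsilon$ and $\psi(y)-\psi(x)\le\gamma(y-x)$, such that $\phi=\psi\circ\pi\in\widetilde{\mathcal F}(N,L,N)$. The error bound follows from Step 3.

Every $z\in\operatorname{box}(te)$ is a convex combination of vectors $te'$, where $e'\in E$ arises from $e$ by setting some coordinates to zero. Since $b_{e'}\le\operatorname{sl}_{e'}(f)\le\operatorname{sl}_e(f)$, we have $\gamma(z)\le t\operatorname{sl}_e(f)$. Hence $\operatorname{sl}_e(\phi)\le\operatorname{sl}_e(\psi)\le\operatorname{sl}_e(f)$. ∎

### A.2 Proof of Theorem 3.1(ii)

Here strict concavity of $t^s$ takes the place of the auxiliary cubes. Constant targets are trivial. Replacing $f$ by $(f-f(0))/[f]_s$, we may assume $[f]_s=1$ and $|f|\le1$. Put $c_s=2^{-1/(1-s)}$, and fix $A\ge4$ with $(2-2^s)(c_sA/8)^s\ge2$.

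**Step 1: An extension with slack.** Let $h=A2^{-m}$, $\rho(x)=h+\operatorname{dist}(x,\mathcal M)$ and
$$F(x)=\inf_{a\in\mathcal M}\{f(a)+(h+\|x-a\|)^s\}.$$
On $\mathcal M$ we have $f\le F\le f+h^s$. For $t=\|x-y\|$, concavity gives
$$F(x)-F(y)\le(\rho(y)+t)^s-\rho(y)^s\le t^s-(2-2^s)\min\{t,\rho(y)\}^s.\tag{7}$$
The second inequality holds because $t^s+\rho^s-(t+\rho)^s$ increases in both variables.

**Step 2: The envelope.** Let $T$ be the family of cubes in Lemma B.1, with this $A$. Flag $Q\in T$ if $\rho\ge A\ell(Q)/4$ on $Q$.

Every $x\in\Omega$ lies in a flagged cube. To see this, take a smallest $Q\in T$ containing $x$. If its level is $m$, then $\rho\ge h=A\ell(Q)$. Otherwise, one of its children has distance more than $A\ell(Q)/2$ from $\mathcal M$, so $\operatorname{dist}(Q,\mathcal M)\ge(A/2-1)\ell(Q)\ge A\ell(Q)/4$.

For $Q\in T$ of level $j$, let the constant $p_Q$ be $\min_QF$ rounded down to $\eta_j\mathbb Z$. Then
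$$F-2\ell(Q)^s\le p_Q\le F\quad\text{on }Q.\tag{8}$$
Let $\Lambda_Q$ be the smallest integer power of two that is at least $(A\ell(Q)/8)^{s-1}$, and put $\omega_Q(t)=\min\{\Lambda_Qt,t^s\}$. The two branches meet at a point $t_Q$ with
$$c_sA\ell(Q)/8\le t_Q\le A\ell(Q)/8 .$$
Define, for $x\in\Omega$,
$$u(x)=\min_{Q\text{ flagged}}\{p_Q+\omega_Q(\operatorname{dist}(x,Q))\}.$$
Each $\omega_Q$ is increasing and concave with $\omega_Q(0)=0$, hence subadditive. So $[u]_s\le1$ and $\operatorname{Lip}_\infty(u)\le\Lambda:=\max_Q\Lambda_Q$.

**Step 3: Locating the minimizer.** Suppose $Q$ is flagged and $t=\operatorname{dist}(x,Q)\ge t_Q$. Let $y\in Q$ be nearest to $x$. Then $\min\{t,\rho(y)\}\ge t_Q$. By (7), (8) and the choice of $A$,
$$F(x)\le F(y)+t^s-2\ell(Q)^s\le p_Q+\omega_Q(t).$$
On the other hand, a flagged cube containing $x$ contributes at most $F(x)$. Hence $u\le F$, and the minimum is attained at a cube with
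$$\operatorname{dist}(x,Q)<t_Q\le A\ell(Q)/8 .\tag{9}$$
If $x\in\mathcal M$, such a cube satisfies $A\ell(Q)/4\le h+A\ell(Q)/8$, and so $\ell(Q)\le8\cdot2^{-m}$. Therefore
$$u(x)\ge p_Q\ge F(x)-t_Q^s-2\ell(Q)^s\ge F(x)-C\varepsilon .$$
Thus $\|u-f\|_{\mathcal M}\lesssim\varepsilon$.

**Step 4: Evaluation.** Store the bundles of Lemma B.1 as records. A cube satisfying (9) lies in a bundle whose root $R$ has $\operatorname{dist}(x,R)\le A\ell(R)$. There are boundedly many root levels, and boundedly many such grid cubes on each level. Their coordinates are obtained from the leading digits of $x$.

Store the sorted list of roots, with the addresses of their bundles, in a balanced $k$-ary search tree. There are $\lesssim\min\{H/m,2^{Dm}\}$ roots, so this takes $\lesssim H$ bits and the tree has bounded height. A light circuit can therefore fetch and decode all relevant bundles.

The circuit then minimizes $p_Q+\Lambda_Q\operatorname{dist}(x,Q)$ over their flagged cubes. Each of these terms is at least $u(x)$, and by (9) one of them equals $u(x)$. So $u(x)$ is computed exactly for short $x$.

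**Step 5: The network.** Apply Lemma B.3 to $u\circ\pi$ with $b_e=\Lambda\|e\|$, for which $\gamma=\Lambda\|\cdot\|$. Put $t_0=\Lambda^{-1/(1-s)}$. We obtain a network $\phi_0$ with $\operatorname{Lip}_\infty(\phi_0)\le\Lambda$ and $|\phi_0-u\circ\pi|\le\varepsilon t_0^s/2$.

At distance $t\le t_0$, the increments of $\phi_0$ are at most $\Lambda t\le t^s$. At distance $t\ge t_0$, they are at most $t^s+\varepsilon t_0^s\le(1+\varepsilon)t^s$. Hence $\phi=\phi_0/(1+\varepsilon)$ satisfies $[\phi]_s\le1$ and $\|f-\phi\|_{\mathcal M}\lesssim\varepsilon$. ∎

### A.3 Proof of Proposition 3.3

For $\delta\le1$, a maximal subset of $\mathcal M$ with pairwise distances above $\delta$ has $J\gtrsim\delta^{-d}$ points $x_i$. Let $\varphi$ be smooth and supported in $[-1/4,1/4]^D$, with $\varphi(0)=1$. For a small constant $c$, all $2^J$ functions
$$x\mapsto c\delta^s\sum_{i=1}^J\pm\varphi((x-x_i)/\delta)$$
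belong to $\mathcal H_s$.

Suppose each is approximated within $c\delta^s/2$ on $\mathcal M$. The approximants are then pairwise at least $c\delta^s$ apart, so Lemma C.3 gives $\delta^{-d}\lesssim H+N^2L\log(1/\delta)$. Take $\delta^{-d}=AH$. Since $\log H\lesssim L\log N$, we obtain $A\lesssim1+\log A$. This fails for a large constant $A$, which proves the claim. ∎

### A.4 Proof of Proposition 3.4

Round $N$ and $L$ up to powers of two. Let $Z$ be the size of the circuit and $P\le Z$ its page length. In the *wide case* $N\ge L$, we have $H\le N^5$ and $Z\le\sqrt N$. In the *deep case* $N<L$, we have $H\le L^5$ and $Z\le\sqrt L$.

The function $\chi(z)=\sigma(2z+3/2)-\sigma(2z+1/2)$ equals $1$ for $z\ge-1/4$ and $0$ for $z\le-3/4$. It provides comparisons and equality tests for integers.

For finitely many digits $u_\mu\in\{0,\dots,\beta-1\}$, write
$$w=[u_1u_2\dots]_\beta=\sum_\mu2u_\mu(2\beta)^{-\mu}\in[0,1).$$
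Then $2\beta w\in[2u_1,2u_1+1)$, so $\chi(2\beta w-2j)=\mathbf 1\{u_1\ge j\}$. Every function of $u_1$ is an affine combination of these indicators. Hence one layer of width $O(\beta)$ *removes a digit*: it returns the bits of $u_1$ and the remainder $2\beta w-2u_1=[u_2\dots]_\beta$.

**Step 1: Layout of the memory.** Split each page into $P_1$ parts of $P_2$ bits, where $(P_1,P_2)=(P,1)$ in the wide case and $(1,P)$ in the deep case. Put $n=N/P_1\ge\sqrt N$. Let $\kappa$ be the largest power of two with $\beta:=2^\kappa\le n$, so that $\kappa\ge\frac14\log N$.

Split the bits of a page number into five integers $(l,i,j,a,b)$, taking $L$, $N$, $n$, $C_0L/P_2$ and $\kappa$ values respectively. Here $C_0$ is a constant power of two. These addresses accommodate $C_0N^2L^2\kappa$ bits, which is enough if $C_0$ is large.

For each part $h\le P_1$ and each $(l,i,j)$, define a number $w_{hlij}=[u_1\dots u_{C_0L}]_\beta$ as follows. Divide its digits into consecutive runs of length $P_2$. The $b$th bits of the digits in run $a$ form part $h$ of page $(l,i,j,a,b)$.

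**Step 2: One read.** Given the five integers, compute and carry the indicator vectors of $i$, $j$ and $b$. For $l'=0,\dots,L-1$ in turn, evaluate the $P_1n=N$ neurons
$$\sigma\Big(\sum_{i'}\mathbf 1\{i=i'\}\,w_{hl'i'j'}+\mathbf 1\{j=j'\}+\mathbf 1\{l=l'\}-2\Big),\qquad h\le P_1,\ \ 0\le j'<n .$$
Such a neuron equals $w_{hlij}$ if $(l',j')=(l,j)$, and zero otherwise. Accumulating the outputs for each $h$ therefore gives $w_{hlij}$. The indicator of $l=l'$ comes from a counter that starts at $l$ and decreases by one at each stage, so no large bias is needed.

Next remove the $C_0L$ digits of these $P_1$ numbers in parallel. This needs width $O(P_1\beta)=O(N)$. Select bit $b$ of each digit, and keep it only if the digit lies in run $a$, which a second counter detects. Products of bits are computed as $\sigma(z+z'-1)$. Add the kept bit with weight $2\cdot4^{-\mu}$, where $\mu$ is its position in its run.

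The result is each part of the page in the form $[z_1\dots z_{P_2}]_2$. The whole read lies in $\widetilde{\mathcal F}(N,L,N)$.

**Step 3: The wide case.** Here $2^p\le N^{O(1)}$. Comparing a coordinate of $y$ with $N$ equally spaced integers gives the leading $\log N$ bits of the nearest integer. Subtract their value and repeat. Boundedly many rounds give all input bits.

Carry each bit of the circuit in its own neuron. Gates of equal depth are evaluated in parallel with $\chi$, and reads by Step 2. Addresses and outputs are linear combinations of bits with coefficients $N^{O(1)}$. Outside the reads, the depth is bounded.

**Step 4: The deep case.** Extract the input bits one at a time, generating each threshold by at most $p$ doublings. This takes $O(p^2)$ layers of bounded width.

Keep the current list of bits in the single number $[z_1z_2\dots]_2$. The length of the list at each stage is known in advance. So appending a bit, or the output of Step 2, is an affine map with coefficients at most $1$.

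To evaluate a gate, remove all digits from a copy of this number while accumulating the weighted sum. Then subtract the threshold, one unit per layer, and apply $\chi$. The threshold may be taken to be $O(Z)$ in absolute value, so a gate takes $O(Z)$ layers. Addresses and outputs are assembled by Horner's rule, with $O(Z)$ layers per bit. Outside the reads, the depth is $O(Z^2+Z\log H+\log^2H)=O(L)$. ∎

## Appendix B. Auxiliary results

### B.1 Storing local polynomials

Fix a constant $A\ge0$. Let $T$ be the family of cubes $Q\subseteq\Omega$ of level at most $m$ with $\operatorname{dist}(Q,\mathcal M)\le A\ell(Q)$. It contains the dyadic ancestors of its members. A cube of $T$ is a *root* if its level is $0$ or $m-im_0$ for some $i\ge1$. Its *bundle* consists of itself and its descendants in $T$ at most $m_0$ levels below. The bundles cover $T$, and each cube lies in at most three of them.

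**Lemma B.1.** *Assume (1), and let $|F|\lesssim1$ on $\Omega$. Suppose each $Q\in T$ of level $j$ carries a flag bit and a polynomial*
$$p_Q(x)=\eta_j\sum_{|\alpha|\le r}c_{Q,\alpha}(2^j(x-x_Q))^\alpha,\qquad c_{Q,\alpha}\in\mathbb Z,\qquad\|p_Q-F\|_Q\lesssim2^{-js}.$$
*Then there are $\lesssim H/m$ roots. The bundles have binary codes of length $\lesssim k^D$ each and $\lesssim H$ in total. From a code, a light circuit recovers the cubes, flags and polynomials of the bundle.*

*Proof.* The family $T$ has $\lesssim\mathcal N(2^{-j},\mathcal M)$ cubes of level $j$, so $|T|\lesssim H$. For each of the boundedly many root levels $j$, monotonicity of covering numbers gives
$$m_0\,\mathcal N(2^{-j},\mathcal M)\le\sum_{j'=j}^{j+m_0}\mathcal N(2^{-j'},\mathcal M)\lesssim H .$$
This bounds the number of roots.

Let $Q$ have level $j$ and parent $Q'$. Write
$$p_Q(x)-p_{Q'}(x)=\eta_j\Delta_Q(2^j(x-x_Q)).$$
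The ratio $\eta_{j-1}/\eta_j$ is an integer, so the coefficients of $\Delta_Q$ lie in $2^{-r}\mathbb Z$. Moreover $|\Delta_Q|\lesssim1$ on $[0,1]^D$. Hence there are boundedly many possibilities for $\Delta_Q$.

The code of a bundle starts with its length and the data of its root, which take $O(m)$ bits. It continues with a depth-first walk through the bundle. For each step along an edge between $Q'$ and $Q$, record the direction, the position of $Q$ in $Q'$, the flag of $Q$, and $\Delta_Q$. This takes $O(1)$ bits per step, and each edge is used twice. The length bounds follow.

Decoding uses three rounds of partial sums. Summing the directions gives the level after each step. Summing the signed offsets $x_Q-x_{Q'}$ then gives the corners. Finally, expand each $\eta_j\Delta_Q(2^j(x-x_Q))$ in monomials and sum these with signs, which gives the polynomials. All numbers are short, and $j\mapsto(2^j,2^{-j},\eta_j)$ is a table with $m+1$ entries. So the circuit is light. ∎

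### B.2 Auxiliary cubes

**Lemma B.2.** *Put $q=k^D$. Let $\mathcal R$ be a family of at most $2^{Dm}$ cubes of level $m-m_0$, lying in a ball of bounded radius around the origin, with $m|\mathcal R|\lesssim H$. For large $m$ there are*

- *a family $\mathcal R'$ of at most $|\mathcal R|/q$ cubes of the same level, again in a ball of bounded radius,*
- *nonempty subfamilies of $\mathcal R$, called leaves, each with at most $q^{D+2}$ members, such that each cube lies in boundedly many leaves, and*
- *for every $x\in\mathbb R^D$, boundedly many leaves that $x$ visits,*

*with the following properties.*

*(a) Let $\mathcal B\subseteq E$ be a basis, $y\in R\in\mathcal R$ and $y\preceq_{\mathcal B}x$. Then $R$ lies in a leaf visited by $x$, or a cube of $\mathcal R'$ contains a point $y'$ with $y\preceq_{\mathcal B}y'\preceq_{\mathcal B}x$.*

*(b) If each leaf is assigned an address of $O(m)$ bits, a light circuit with $\lesssim m|\mathcal R|$ bits of records finds the addresses of the leaves visited by a point $x$ with short coordinates.*

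*Proof.* There are boundedly many bases, and we build one tree for each. Fix $\mathcal B$. A positive multiple $G$ of the inverse of its matrix has integer entries, and $y\preceq_{\mathcal B}x$ means $Gy\le Gx$ coordinatewise. Let $\ell=2^{m_0-m}$. There is a constant $a$ such that $\|Gy-Gx_R\|\le a\ell$ for all $y\in R$.

*The tree.* Nodes are subfamilies of $\mathcal R$, starting with $\mathcal R$ itself. A node $\mathcal S$ is a leaf if $|\mathcal S|\le q^{D+2}$. Otherwise, for each coordinate $i$, sort the numbers $(Gx_R)_i$, $R\in\mathcal S$. Let $Z_i$ be the set of values with ranks $1$ and $\lceil j|\mathcal S|/q\rceil$, $j=1,\dots,q$. Call an open interval between consecutive elements of $Z_i$ a *gap*.

For each $i$ and each gap, the cubes with $(Gx_R)_i$ in that gap form a child of $\mathcal S$. Empty children are discarded. A child has at most $|\mathcal S|/q$ members, and each cube of $\mathcal S$ lies in at most $D$ children. Since $|\mathcal R|\le q^{1/\theta}$, the height is at most $1/\theta$. So each cube lies in boundedly many nodes, and there are $\lesssim|\mathcal R|/q^{D+2}$ internal nodes.

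*The new cubes.* For each internal node, put into $\mathcal R'$ all cubes of level $m-m_0$ that meet
$$G^{-1}\big(Z_1\times\cdots\times Z_D+[-a\ell,a\ell]^D\big).\tag{10}$$
These are $\lesssim q^D$ cubes in a ball of bounded radius. Summing over nodes and bases gives $|\mathcal R'|\lesssim|\mathcal R|/q^2$, which is at most $|\mathcal R|/q$ for large $m$.

*Visits.* A point $x$ visits the top node. From a visited internal node it visits, for each $i$, the child whose gap contains $(Gx)_i$, if there is one. It thus visits boundedly many nodes. Store each internal node as a record of $O(qm)$ bits that holds the sets $Z_i$ and the addresses of its children. Each step of the descent needs one record and comparisons. This proves (b).

*Proof of (a).* Take a deepest visited node that contains $R$, and suppose it is internal. Fix $i$. The number $(Gx_R)_i$ either belongs to $Z_i$ or lies in a gap. In the second case, that gap does not contain $(Gx)_i$, because no visited child contains $R$. In both cases, some $z_i\in Z_i$ lies in the closed interval with endpoints $(Gx_R)_i$ and $(Gx)_i$.

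Since $|(Gy)_i-(Gx_R)_i|\le a\ell$, there is $\xi_i\in[(Gy)_i,(Gx)_i]$ with $|\xi_i-z_i|\le a\ell$. The point $y'=G^{-1}\xi$ belongs to (10) and satisfies $Gy\le Gy'\le Gx$. ∎

### B.3 From grid values to a network

**Lemma B.3.** *Let the $b_e\ge0$ be short. Let $u:\mathbb R^D\to\mathbb R$ satisfy $|u(0)|\le2^{O(m)}$ and $u(x)-u(y)\le\gamma(x-y)$. Suppose that, for every $p\lesssim m$, a light circuit computes $\lceil2^pu(v)\rceil$ from $v\in2^{-p}\mathbb Z^D\cap[-1,2]^D$. Then, for every $\zeta\ge2^{-O(m)}$, there is $\psi:\mathbb R^D\to\mathbb R$ with*
$$|\psi-u|\le\zeta,\qquad\psi(x)-\psi(y)\le\gamma(x-y),\qquad\psi\circ\pi\in\widetilde{\mathcal F}(N,L,N).$$

*Proof.* Let $\tau=2^{-p}$, where $p$ is a sufficiently large constant multiple of $m$. In particular, $b_e\in\tau\mathbb Z$ for all $e$. Define
$$U(v)=\tau^2\lceil u(v)/\tau^2\rceil,\qquad\psi(x)=\inf_{v\in\tau\mathbb Z^D}\{U(v)+\gamma(x-v)\}.$$
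Every term is at least $u(x)$. A nearest grid point gives $\psi(x)\le u(x)+\tau^2+C\tau\max_eb_e\le u(x)+\zeta$. Subadditivity gives the bound on the increments of $\psi$.

*The infimum is local.* Because $\tau b_e\in\tau^2\mathbb Z$, rounding preserves the inequalities
$$U(v+\tau e)\le U(v)+\tau b_e .$$
Given $x$ and $v$, write $x-v=\sum_{e\in\mathcal B}a_ee$ in an optimal basis. Put $a'_e=\tau\lfloor a_e/\tau\rfloor$ and $v'=v+\sum_ea'_ee$. Then
$$U(v')+\gamma(x-v')\le U(v)+\sum_ea'_eb_e+\sum_e(a_e-a'_e)b_e=U(v)+\gamma(x-v).$$
Also $\|x-v'\|\le a\tau$, where $a=D\nu$. So the infimum is attained within distance $a\tau$ of $x$.

*The network.* Let $x\in\Omega$, and let $J\ge4(a+1)$ be a constant power of two. Split the grid into the $J^D$ classes $\Gamma_c=\tau c+J\tau\mathbb Z^D$, $c\in\{0,\dots,J-1\}^D$. Put
$$y=\frac{x+(1,\dots,1)-\tau c}{J\tau},\qquad w_c(x)=\frac{\operatorname{dist}(x,\Gamma_c)}{\tau}=\frac J2\max_i\Theta(2y_i).$$
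The function $w_c$ is computed exactly by elementary networks.

If $w_c(x)\le a+1$, the nearest point $v\in\Gamma_c$ is unique, and $y$ is within $1/4$ of the nonnegative integer vector that represents it. Apply Proposition 3.4 to $U$, shifted and scaled to nonnegative integers. This recovers $v$ and $U(v)$. Since $\gamma$ is a maximum of boundedly many linear functions with coefficients $2^{O(m)}$, there is $\Phi_c\in\widetilde{\mathcal F}(N,L,N)$ with
$$\Phi_c(x)=U(v)+\gamma(x-v)\qquad\text{whenever }w_c(x)\le a+1 .$$

Choose $B_0\le2^{O(m)}$ with $|\psi|\le B_0$ on $\Omega$. We claim that, on $\Omega$,
$$\psi=\min_c\big\{\max\{\Phi_c,-B_0\}+2B_0\,\sigma(w_c-a)\big\}.$$
If $w_c\le a+1$, the term for $c$ is at least $\Phi_c\ge\psi$. Otherwise it is at least $B_0\ge\psi$, whatever the value of $\Phi_c$. For the class of a minimizer within distance $a\tau$, the term equals $\psi$. This proves the claim, and composing with $\pi$ gives the network. ∎

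## Appendix C. Useful results from other papers

**Lemma C.1 (Chandra et al., 1984).** *The sum of $n$ binary integers with $n$ bits, and the product and comparison of two such integers, are computed by threshold circuits of size $n^{O(1)}$ and depth $O(1)$, with absolute constants.*

Selecting a list entry by its binary index, and taking a minimum by pairwise comparisons, reduce to comparisons and to AND and OR gates.

**Lemma C.2 (Tarski, 1951).** *Every first-order formula over the ordered field of real numbers with integer coefficients is equivalent to a Boolean combination of finitely many sign conditions on integer polynomials in its free variables.*

**Lemma C.3 (Ou and Bölcskei, 2024, Theorem 2.1).** *For $N\ge2$, $L,B\ge1$ and $0<\delta<1/2$,*
$$\log\mathcal N(\delta,\mathcal F(N,L,B))\lesssim N^2L\,\{L\log(NB)+\log(1/\delta)\}.$$

**Lemma C.4 (Schmidt-Hieber, 2020, Lemma 4).** *In the model of Section 5, suppose $f_0$ and all members of a class $\mathcal G$ are bounded by $1$. Then a least squares estimator over $\mathcal G$ satisfies, for every $\delta\in(0,1]$,*
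$$\mathbb E\|\widehat f-f_0\|_{L^2(P)}^2\lesssim\inf_{g\in\mathcal G}\|g-f_0\|_{L^2(P)}^2+\frac{1+\log\mathcal N(\delta,\mathcal G)}{n}+\delta .$$
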